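# Minimum Write Energy of Macrospin MRAMs with Feedback via an Iterative Pricing Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Write energy is a principal obstacle for magnetic random-access memory (MRAM). For the best rectangular pulse, the standard formula gives a write-failure probability that decays as $e^{-E/2}$ in the normalized energy $E$. In this paper, we determine the limit over *all* causal write schemes, including those that sense the cell and adjust the current during the write. We use the stochastic macrospin model with a hard energy budget and a deadline. The result is an explicit formula for the minimum energy in terms of one Sturm–Liouville eigenvalue. It is asymptotically exact for small failure probability $p$ and large thermal stability $\Delta$, when the deadline is at least of order $\ln(\Delta/p)$ and subexponential in $\Delta$. Achievability assumes ideal sensing and rests on an *iterative pricing algorithm*. When $E\gg\ln\Delta$, feedback raises the exponent from $1/2$ to about $1.43$ at the latency of the best rectangular pulse. The exponent grows without bound with the ratio of latency to energy. For a single cell, it can be approached with sufficiently fast and accurate sampled readings. For $B$-bit words with $E\gg B\ln\Delta$, the optimal mean squared error (MSE) has this same exponent, whereas water-filling gives $1/(2B)$.

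## I. Introduction

An MRAM cell is written by driving a spin-polarized current through a magnetic tunnel junction. The resulting torque vanishes when the magnetization lies exactly on its easy axis, so switching must be started by a thermal fluctuation [1], [2]. Much of the write energy therefore protects against the rare writes in which this fluctuation comes late.

Kim, Jeon, Choi, Guyot, and Cassuto [3] asked how much fidelity can be obtained under energy and latency constraints. Working with rectangular pulses, they showed that twice the critical current is optimal for one bit, with failure probability proportional to $e^{-E/2}$. For a $B$-bit word, their iterative water-filling algorithm gives an MSE proportional to $e^{-E/(2B)}$. Dunn and Kamenev [4] had found that the optimal noiseless waveform is also close to twice the critical current. These results leave open whether such laws are limits of the device or only of pulses fixed in advance.

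The resistance of the junction reveals the magnetization while it is being written. Self-terminating circuits use this signal to stop the current once the cell has switched [5]. This lowers the average energy, but it does not change the failure probability of a cell under a hard budget. Bandopadhyay, Brataas, and Bauer [6] proposed resistance feedback to suppress magnetic noise. The closest work is that of Wang and Zhang [7]. They triggered optimized pulses when a fluctuation reached a threshold, and their simulations showed shorter mean switching times at low energy. The idea of waiting for a favorable fluctuation is therefore not ours. However, we know of no converse for such schemes and no characterization of their energy, latency, and reliability trade-off.

In this paper, we give that characterization for the macrospin model. Let $e^{-L}$ be the allowed failure probability, let $T$ be the deadline, and put $\Gamma=\ln(\Delta/\ln T)$. Suppose that $L,\Gamma\to\infty$ and that $T$ is at least proportional to $L+\Gamma$. We prove that the minimum hard energy budget with ideal sensing is asymptotic to

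$$
\mathcal E(L,T)=\sup_{R>0}\left\{\frac{2\,(L-\lambda(R)T)}{R}+\Gamma\left(1+\sqrt{1+\frac{2\lambda(R)}{R}}\right)\right\}. \tag{1}
$$

Here $\lambda(R)$ is an explicit eigenvalue that contains no device parameter. For long deadlines in this range, the cost of reliability falls from the $2L$ of [3] to $2L/\ln(T/(L+\Gamma))$. We also prove a nonasymptotic converse and find the optimal MSE exponent for words.

Our exponential costs and logarithmic transformation come from stochastic and risk-sensitive control [8], [9]. To meet two hard constraints at once, we use Blackwell's idea of approachability [10], implemented by online gradient steps as in [11], [12]. What is new is the explicit solution for MRAM switching, together with a matching converse.

Section II describes the switching dynamics, and Section III defines the metrics. Section IV states the optimal trade-off. Section V presents the algorithm, and Section VI treats its MSE and robustness. Section VII gives numerical values, and Section VIII closes the paper. The longer proofs are in the appendices.

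## II. Basic Principles of MRAM Switching

Consider a macrospin with perpendicular anisotropy and a collinear reference layer. The easy-axis component $z_t\in[-1,1]$ of its magnetization satisfies

$$
dz_t=\left[(z_t-i_t)(1-z_t^2)-\frac{z_t}{\Delta}\right]dt-\sqrt{\frac{1-z_t^2}{\Delta}}\,dW_t , \tag{2}
$$

where $W$ is a Brownian motion. This is the Itô form of the Fokker–Planck equation in [1]. As in [3], the current $i_t$ is normalized by the critical current, time is normalized by the relaxation time, and $\Delta$ is the thermal stability factor. The cell starts in equilibrium in the upper well, so $z_0$ has density proportional to $e^{\Delta z^2}$ on $[0,1]$.

For a rectangular pulse, a small-angle approximation of (2) leads to the failure proxy $\frac{\pi^2\Delta}{4}e^{-2(i-1)t}$ used in [3]. Under $i^2t\le E$ and $t\le\tau E$, its best exponent per unit energy is

$$
\kappa_0(\tau)=\begin{cases}2\sqrt\tau-2\tau,&\tau\le 1/4,\\ 1/2,&\tau\ge 1/4.\end{cases}
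$$

We work with (2) itself, in the coordinates

$$
s=2\Delta(1-z),\qquad r=\Delta(1-z^2)=s\left(1-\frac{s}{4\Delta}\right).
$$

The variable $s$ measures progress toward the opposite well, and $r$ is the magnetic energy in thermal units. We have $dr/ds=z$ and $1/r=1/s+1/(4\Delta-s)$. For a smooth function $V(s)$ and $y=rV'$, Itô's formula gives

$$
dV(s_t)=\left[2y'+2(i_t-z)y\right]dt+2\sqrt r\,V'\,dW_t . \tag{3}
$$

## III. Metrics for Write Operations with Feedback

**Definition 1 (Energy and Latency).** A *write scheme* is a progressively measurable real current $i_t$, together with a solution of (2), on a filtered probability space on which $W$ is a Brownian motion. Put $E_t=\int_0^t i_u^2\,du$. The scheme is an $(E,T)$ *scheme* if $E_T\le E$ almost surely.

This class contains shaped pulses, repeated pulses, write-verify, and every form of noisy or noiseless feedback.

**Definition 2 (Failure Probability).** Fix $\zeta\in(0,1)$. A write *fails* if $z_t>-\zeta$ for all $t\le T$. Equivalently, $s_t$ does not reach $s_*=2(1+\zeta)\Delta$. Let $p^*(E,T)$ be the infimum of the failure probability over $(E,T)$ schemes. Let $\mathsf E^*(L,T)$ be the infimum of the budgets that allow failure probability at most $e^{-L}$.

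**Definition 3 (MSE).** A word occupies $B$ cells with independent noises and initial states. The cells are driven in parallel and share the budget $E$ and the deadline $T$. Each cell must be flipped with probability $1/2$, independently of the thermal variables, and the driver knows which cells these are. As in [3],

$$
\mathsf{MSE}=\sum_{b=0}^{B-1}4^b p_b ,
$$

where $p_b$ is the probability that cell $b$ must be flipped and its write fails. We denote the infimum by $\mathsf{MSE}^*(E,T)$.

**Remark 4.** These metrics count write failures and exclude retention errors. The value of $\zeta$ does not affect our limits, although constants may depend on it. Remark 9 treats the criterion based on the state at time $T$.

## IV. Optimal Trade-off of Write Operations

### A. Prices of Energy and Time

**Definition 5 (Critical Price).** For $R>0$, let

$$
\lambda(R)=2\inf_v\frac{\int_0^R e^s\,v'(s)^2\,ds}{\int_0^R e^s\left(\frac1s-\frac1R\right)v(s)^2\,ds}, \tag{4}
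$$

where $v$ ranges over nonzero Lipschitz functions with $v(0)=0$. Set $\lambda(0)=\infty$. A *price* is a pair $\mathbf q=(\theta,\mu)\in[0,\infty)^2$, which charges $\theta$ per unit energy and $\mu$ per unit time. It is *critical* if $\mu=\lambda(2\theta)$ and *subcritical* if $\mu<\lambda(2\theta)$.

The eigenvalue $\lambda(R)$ is the blow-up threshold of the Riccati equation

$$
x'=\frac\mu2+x+\left(\frac1s-\frac1R\right)x^2,\qquad x(0)=0. \tag{5}
$$

**Lemma 6.**

(a) The function $\lambda$ is continuous and nonincreasing on $(0,\infty)$, and
$$\lambda(R)\ge\max\{2e^{-R},\,4/R-2/3\}.$$
Moreover, $R\lambda(R)/2\to C_0\in(0,\infty)$ as $R\to0$, and $\lambda(R)=O(R^2e^{-R})$ as $R\to\infty$.

(b) If $\mu=\lambda(R)$, then (5) has a nonnegative analytic solution on $[0,R)$ with $\int_0^R x(s)\,ds/s=\infty$.

(c) If $0<\mu<\lambda(R)$, then (5) has a nonnegative analytic solution on $[0,\infty)$ with a finite limit at infinity.

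*Proof:* See Appendix A. ∎

### B. Single-Bit Write Operation

We begin with a bound that involves no limit.

**Theorem 7.** For all $E,T,\Delta>0$ and $0<R\le\Delta$,

$$
p^*(E,T)\ \ge\ \frac{\exp\left(-RE/2-\lambda(R)T\right)}{11\,(1+\lambda(R))}.
$$

*Proof:* See Appendix B. ∎

The proof shows that, whatever the driver does, noise keeps the magnetic energy below $R$ with at least this probability. Our main theorem adds the cost of climbing the rest of the barrier and shows that the resulting bound is tight.

**Theorem 8.** Fix $\tau_0>0$. Consider any sequence of parameters $(\Delta,L,T)$ such that

$$
L\to\infty,\qquad \Gamma=\ln\frac{\Delta}{\ln T}\to\infty,\qquad T\ge\tau_0(L+\Gamma). \tag{6}
$$

Then, with $\mathcal E$ as in (1),

$$
\mathsf E^*(L,T)=(1+o(1))\,\mathcal E(L,T).
$$

If in addition $T/(L+\Gamma)\to\infty$, then

$$
\mathsf E^*(L,T)=(1+o(1))\left(2\ln\frac{\Delta}{\ln T}+\frac{2L}{\ln\left(T/(L+\Gamma)\right)}\right). \tag{7}
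$$

*Proof:* See Appendix C. ∎

The condition $\Gamma\to\infty$ means $\ln T=o(\Delta)$, so the write is much shorter than the retention time. The last condition in (6) keeps the mean power $\mathcal E/T$ bounded.

**Remark 9.** If $\limsup L/\Delta<1$, then Theorem 8 also holds when failure means $z_T>0$. This is shown at the end of Appendix C.

### C. Multi-bit Word Write Operation

**Theorem 10.** Suppose that $\Delta\to\infty$, $T/E\to\tau\in(0,\infty)$, and $B\ln\Delta=o(E)$. Then

$$
\lim\frac{-\ln \mathsf{MSE}^*(E,T)}{E}=\lim\frac{-\ln p^*(E,T)}{E}=\kappa(\tau):=\min_{R>0}\left\{\frac R2+\lambda(R)\tau\right\}. \tag{8}
$$

*Proof:* See Section VI-A. ∎

By Lemma 6(a), $\kappa(\tau)\ge2\sqrt{2\tau}-2\tau/3$. Since $\kappa$ is nondecreasing, it follows that $\kappa(\tau)>\sqrt2\,\kappa_0(\tau)$ for every $\tau$. At $\tau=1/4$, the bound gives $\kappa(1/4)>1.24$. The same lemma yields

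$$
\kappa(\tau)\sim2\sqrt{C_0\tau}\quad(\tau\to0),\qquad \kappa(\tau)\sim\tfrac12\ln\tau\quad(\tau\to\infty).
$$

Thus additional latency keeps improving a write with feedback, whereas $\kappa_0$ stops improving at $\tau=1/4$.

## V. Proposed Iterative Pricing Algorithm

### A. Write-Current for a Fixed Price

Let $\theta>0$ and $y=rV'$. By (3), the drift of $\exp(\theta E_t+\mu t-V(s_t))$, divided by its value, is

$$
\theta\left(i_t-\frac y\theta\right)^2-2H,\qquad H=y'-\frac\mu2-zy-\left(\frac1r-\frac1{2\theta}\right)y^2 . \tag{9}
$$

Let $\mathbf q=(\theta,\mu)$ be subcritical with positive entries, and let $x_{\mathbf q}$ solve (5) with $R=2\theta$. Put $D=4\Delta-s_*=2(1-\zeta)\Delta$ and define

$$
\tilde\theta=\left(\frac1\theta+\frac2D\right)^{-1},\qquad j_{\mathbf q}(s)=\frac{x_{\mathbf q}(s)}{\tilde\theta},\qquad V_{\mathbf q}(s)=\int_0^s\frac{x_{\mathbf q}(a)}{r(a)}\,da .
$$

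The feedback law $i_t=j_{\mathbf q}(s_t)$ is smooth and bounded. It applies no current on the easy axis, where current would produce no torque.

**Lemma 11.** For every write scheme, the process

$$
\exp\left(\tilde\theta E_t+\mu t-V_{\mathbf q}(s_t)-\tilde\theta\int_0^t\left(i_u-j_{\mathbf q}(s_u)\right)^2du\right),
$$

stopped when $s_t$ reaches $s_*$, is a supermartingale.

*Proof:* Apply (9) with $\tilde\theta$ in place of $\theta$ and with $y=x_{\mathbf q}$. By (5),

$$
H=(1-z)\,x_{\mathbf q}+\left(\frac1D-\frac1{4\Delta-s}\right)x_{\mathbf q}^2\ge0\qquad\text{for } s\le s_* .
$$

The process is therefore a nonnegative local supermartingale, and hence a supermartingale. ∎

### B. Proposed Algorithm

A fixed price controls only one linear combination of energy and time. To control both, the algorithm moves the price toward the resource that is being consumed.

Let $\mathcal P$ be a compact convex set of subcritical prices that contains $\mathbf 0$. Every subcritical price is strictly dominated, entry by entry, by another subcritical price. By compactness, there is a finite set $\mathcal Q$ of positive subcritical prices such that every point of $\mathcal P$ is dominated by a member of $\mathcal Q$.

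**Algorithm 1** (Iterative pricing). The inputs are $\mathcal P$, a level $S\in[2,s_*]$, a number $N>0$, and an integer $K\ge1$.

1. Set $\mathbf q_1=\mathbf 0$ and $k=1$. Call a cell that must be flipped *active* until it first has $s\ge S$.
2. Choose $\hat{\mathbf q}_k\in\mathcal Q$ dominating $\mathbf q_k$, and drive each active cell with $j_{\hat{\mathbf q}_k}$. End the round when its total energy plus its duration equals $N/K$, or when no cell is active.
3. Let $\mathbf c_k$ be the pair (energy, duration) of the round. Let $\mathbf q_{k+1}$ be the Euclidean projection of $\mathbf q_k+(\sqrt K/N)\,\mathbf c_k$ onto $\mathcal P$.
4. Stop if $k=K$ or no cell is active. Otherwise, increase $k$ and repeat from step 2.

Write $\mathbf c=\sum_k\mathbf c_k$. If $\|\mathbf c\|_1<N$, then no cell is active at the end.

For later use, we allow the applied currents to differ from the prescribed ones. Let $M$ be the time integral of the squared differences, summed over active cells. With ideal sensing, $M=0$.

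**Proposition 12.** There is a constant $C$, depending only on $\mathcal P$ and $\zeta$, with the following property. For every $L>0$, with probability at least $1-e^{-L}$,

$$
\max_{\mathbf q\in\mathcal P}\ \mathbf q\cdot\mathbf c\ \le\ L+C\left(KB\ln S+\frac N{\sqrt K}+\frac N\Delta+M\right). \tag{10}
$$

*Proof:* The value of $C$ may change from line to line. For $\mathbf q\in\mathcal Q$, we have $x_{\mathbf q}(s)\le C\min\{s,1\}$. Also, $r\ge(1-\zeta)s/2$ on $[0,s_*]$. Hence $0\le V_{\mathbf q}\le C\ln S$ on $[0,S]$.

In round $k$, multiply the processes of Lemma 11 over the active cells, freezing each one when its cell reaches $S$. The noises are independent, so the product is a supermartingale. The active times add up to at least the duration of the round.

Let $\tilde{\mathbf q}_k$ be $\hat{\mathbf q}_k$ with $\theta$ replaced by $\tilde\theta$, and let $M_k$ be the part of $M$ from round $k$. Conditionally on the past,

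$$
\mathbb E\exp\left(\tilde{\mathbf q}_k\cdot\mathbf c_k-CM_k\right)\le S^{CB}.
$$

We multiply over the rounds and apply Markov's inequality. Since $\theta-\tilde\theta\le C/\Delta$ on $\mathcal Q$, with probability at least $1-e^{-L}$,

$$
\sum_k\mathbf q_k\cdot\mathbf c_k\le L+C\left(KB\ln S+N/\Delta+M\right).
$$

It remains to apply the regret argument of [11]. Put $\beta=\sqrt K/N$. For $\mathbf q\in\mathcal P$, the projection step gives

$$
\|\mathbf q_{k+1}-\mathbf q\|^2\le\|\mathbf q_k-\mathbf q\|^2-2\beta\,(\mathbf q-\mathbf q_k)\cdot\mathbf c_k+\beta^2(N/K)^2 .
$$

Summing over $k$ yields $\sum_k(\mathbf q-\mathbf q_k)\cdot\mathbf c_k\le(\|\mathbf q\|^2+1)N/(2\sqrt K)$, which proves (10). ∎

## VI. MSE Reduction and Robustness

### A. MSE of the Proposed Algorithm

*Proof of Theorem 10:* Given the data, the current in any one cell is an $(E,T)$ scheme. Hence $\mathsf{MSE}^*\ge p^*/2$. Theorem 7, applied at a minimizer in (8), shows that neither exponent exceeds $\kappa(\tau)$.

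For achievability, fix $0<\kappa_2<\kappa_1<\kappa(\tau)$. By (8), the triangle

$$
\mathcal P=\{(\theta,\mu)\ge\mathbf 0:\ \theta+\tau\mu\le\kappa_1\}
$$

consists of subcritical prices. Run Algorithm 1 with $S=s_*$, $N=E+T$, and $K=\lceil\sqrt{E/(B\ln\Delta)}\,\rceil$.

With $L=\kappa_2E$, the right side of (10) is $(\kappa_2+o(1))E$. The vertices $(\kappa_1,0)$ and $(0,\kappa_1/\tau)$ then show that the energy used is below $E$ and the time used is below $T$. In particular, $\|\mathbf c\|_1<N$, so all cells have been written.

Cutting off the current when the budget is exhausted does not affect this event. Thus $\mathsf{MSE}\le4^Be^{-\kappa_2E}$, and likewise $p^*\le e^{-\kappa_2E}$. Since $B=o(E)$, the result follows by letting $\kappa_2\uparrow\kappa(\tau)$. ∎

### B. Sampled and Noisy Sensing

The exponent does not require continuous observation. An *$(h,\eta)$ sensor* delivers, at time $(n+1)h$, a reading $\hat s_n\ge0$ such that

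$$
\Pr\left(|\hat s_n-s_{nh}|>\eta(1+s_{nh})\ \middle|\ \mathcal F_{nh}\right)\le\eta ,
$$

where $\mathcal F_t$ is the history up to time $t$. Each reading is delayed, and it may be arbitrarily wrong with a fixed probability.

**Theorem 13.** Let $B=1$ in the setting of Theorem 10, and let $\kappa'<\kappa(\tau)$. There are $h,\eta,I_{\max}>0$, depending only on $\kappa'$, $\tau$, and $\zeta$, with the following property. For every $(h,\eta)$ sensor, an $(E,T)$ scheme that uses only its readings and currents in $[0,I_{\max}]$ eventually has failure probability at most $e^{-\kappa'E}$.

*Proof:* See Appendix D. ∎

## VII. Numerical Results

Appendix A shows that $\lambda(R)$ is the least positive root $\mu$ of $u'(R)=0$, where $u$ is the power series (11). Truncating the series gives $C_0\approx3.09$, $\lambda(0.6)\approx8.9$, $\lambda(1.7)\approx2.3$, and $\lambda(3)\approx0.87$. Table I lists the resulting exponents. No proof depends on these approximations.

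**Table I. Error exponents per unit energy**

| $\tau=T/E$ | Rectangular pulse $\kappa_0$ | Optimal $\kappa$ | Minimizing $R$ |
|---|---|---|---|
| $1/32$ | 0.29 | 0.58 | 0.6 |
| $1/4$ | 0.50 | 1.43 | 1.7 |
| $1$ | 0.50 | 2.36 | 3.2 |

For $B=8$, the water-filling solution of [3] has $T/E\to1/32$ and MSE exponent $1/16$. At the same energy and latency, the optimal exponent is about nine times larger. This gain comes both from sensing within the well and from sharing the budget adaptively among cells. The figures are limiting exponents, and they omit the cost of climbing the barrier, which appears in Theorem 8.

## VIII. Conclusion

We determined the asymptotically minimal write energy of a macrospin MRAM cell over all causal schemes, for a hard budget and under conditions (6). One eigenvalue governs the converse, the feedback law, and the MSE exponent of words. In this model, the law $e^{-E/2}$ is not a limit of the device, and the gain from feedback is unbounded as the ratio of latency to energy grows. We have not treated nonuniform magnetization or the energy of the sensing circuit. Both would have to be included to assess a hardware design.

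## Appendix A: Proof of Lemma 6

Let $m(s)=e^s(1/s-1/R)$. The equation $(e^su')'=-\frac\mu2mu$, with $u(0)=0$ and $u'(0)=1$, has the entire solution

$$
u=\sum_{k\ge1}a_ks^k,\qquad a_0=0,\quad a_1=1,\quad a_{k+1}=\frac{\frac{\mu}{2R}a_{k-1}-\left(k+\frac\mu2\right)a_k}{k(k+1)} . \tag{11}
$$

It depends continuously on $\mu$. Let $\mu_0$ be the infimum of the $\mu\ge0$ for which $u'$ vanishes somewhere on $[0,R]$. Since $u'=e^{-s}$ at $\mu=0$, we have $\mu_0>0$.

If $u>0$ on $(0,R]$, integrating $(e^su'v^2/u)'$ gives Picone's identity

$$
\int_0^R\left(e^sv'^2-\frac\mu2mv^2\right)ds=\int_0^Re^s\left(v'-\frac{u'}{u}v\right)^2ds+e^R\frac{u'(R)}{u(R)}v(R)^2 .
$$

For $\mu<\mu_0$, the right side is nonnegative. Hence $\mu_0\le\lambda(R)<\infty$.

At $\mu=\mu_0$, continuity shows that $u'\ge0$ on $[0,R]$ and that $u'$ has a zero there. Then $u>0$ on $(0,R]$ and $e^su'$ is strictly decreasing, so the only zero is at $R$. Taking $v=u$ shows that $\mu_0=\lambda(R)$.

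Wherever $u'>0$, direct differentiation shows that $x=\mu u/(2u')$ solves (5). At $\mu=\lambda(R)$, we have $u(R)>0$ and $u'(s)=O(R-s)$. This proves (b).

If $\mu<\lambda(R)$, then $u'>0$ on $[0,R]$. Beyond $R$, the function $e^su'$ increases as long as $u>0$, so $x$ exists on $[0,\infty)$. It is bounded because $x'\le\mu/2+x-x^2/(2R)$ for $s\ge2R$. The right side of (5) converges locally uniformly to $\mu/2+x-x^2/R$. On $[0,\infty)$, this function is positive below its unique root and negative above it. Thus $x$ converges to that root, which proves (c).

For (a), extending $v$ by a constant shows that $\lambda$ is nonincreasing. Rescaling (4) gives

$$
\frac{R\lambda(R)}2=\inf_v\frac{\int_0^1e^{Ra}v'(a)^2\,da}{\int_0^1e^{Ra}(1/a-1)v(a)^2\,da}.
$$

The logarithm of this expression is 1-Lipschitz in $R$. This gives continuity and the limit $C_0$.

For $v=1-e^{-s}$, the numerator in (4) is at most 1. For large $R$, the interval $[R-2,R-1]$ contributes at least a constant times $e^R/R^2$ to the denominator. This gives the upper bound.

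Finally, the Cauchy–Schwarz inequality gives $v(s)^2\le(1-e^{-s})\int_0^Re^av'(a)^2\,da$. Therefore

$$
\frac2{\lambda(R)}\le\int_0^R\left(\frac1s-\frac1R\right)(e^s-1)\,ds=\sum_{k\ge1}\frac{R^k}{k\,(k+1)!}\le e^R .
$$

Consecutive terms have ratio at most $R/6$, so the sum is at most $(R/2)/(1-R/6)$ for $R<6$. Both lower bounds follow. ∎

We will also use a comparison principle. Call $\bar x$ a *supersolution* if $\bar x'$ is at least the right side of (5) evaluated at $\bar x$. Then

$$
(\bar x-x)'\ge\left[1+(1/s-1/R)(\bar x+x)\right](\bar x-x).
$$

The bracket is locally bounded, including at $0$ when $\bar x=O(s)$. By Grönwall's inequality, $\bar x\ge x$ on an interval whenever this holds at its left end.

## Appendix B: Proof of Theorem 7

Write $\lambda=\lambda(R)$ and $J_t=RE_t/2+\lambda t$. We prove a stronger statement. If $\sigma\le T$ is a stopping time with $J_\sigma\le A$ for a constant $A$, then

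$$
\Pr\left(r_t<R\text{ for all }t\le\sigma\right)\ge\frac{e^{-A}}{11(1+\lambda)} . \tag{12}
$$

The theorem is the case $\sigma=T$, because a successful write must cross the equator, where $r=\Delta$.

Let $x$ be the solution in Lemma 6(b), and let $U(r)=\int_0^rx(a)\,da/a$. Apply (9) with $(\theta,\mu)=(R/2,\lambda)$ and $V=U(r(s))$. Then $y=z\,x(r)$ and $y'=z^2x'(r)-x(r)/(2\Delta)$. By (5),

$$
H=-\frac\lambda2(1-z^2)-\frac{x(r)}{2\Delta}\le0 .
$$

Hence $\exp(J_t-U(r_t))$ has nonnegative drift while $r_t<R$, *for every current*.

Put $b=1/(2+2\lambda)$. The function $\lambda s$ is a supersolution on $[0,b]$. Since $x$ is unbounded on $[0,R)$, it follows that $b<R$ and $U(b)\le\lambda b\le1/2$.

The density of $s_0$ is $e^{-r}/Z$ on $[0,2\Delta]$. On this interval $s/2\le r\le s$, so $Z\le2$ and $\Pr(r_0\le b)\ge be^{-1/2}/2$.

For $b<R'<R$, let $\sigma'$ be the first time at which $r_t\ge R'$. On $\{r_0\le b\}$, the process stopped at $\sigma\wedge\sigma'$ is a bounded submartingale. Therefore

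$$
\frac{b}{2e}\le e^A\left[\Pr(\sigma'>\sigma)+e^{-U(R')}\right].
$$

As $R'\uparrow R$, we have $U(R')\to\infty$. Since $4e<11$, (12) follows. ∎

## Appendix C: Proof of Theorem 8

Define

$$
\chi(\theta,\mu)=\theta+\sqrt{\theta(\theta+\mu)} .
$$

This function is concave and homogeneous of degree one, and it satisfies $\chi^2=2\theta\chi+\theta\mu$. At the critical price $(\theta,\mu)=(R/2,\lambda(R))$, the expression in braces in (1) is

$$
G(R)=\frac{L-\mu T+\Gamma\chi}{\theta}.
$$

The ratio $\chi/\theta$ decreases to 2 as $R$ increases.

As $R\to0$, the positive terms of $G(R)/T$ are $O(1/R)$ by (6), whereas $\mu/\theta\sim4C_0/R^2$. Hence $G\le0$ on an interval $(0,R_0]$ that depends only on $\tau_0$. It follows that

$$
2\Gamma\le\mathcal E=O(L+\Gamma).
$$

Let $R_1=2\ln T$. Since $\lambda(R_1)T\to0$, we have $G(R)\le G(R_1)+o(1)$ uniformly for $R\ge R_1$. Thus, up to $o(1)$, the supremum in (1) may be restricted to $[R_0,R_1]$. Also, $R_1<\Delta$ eventually.

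### 1) Converse

We first bound the cost of climbing the barrier. Let

$$
g(a)=\frac{e^a-1}{e^a+T},\qquad F(r)=\int_0^r\frac{g(a)}a\,da .
$$

The function $g$ is increasing. It satisfies $g'\le g(1-g)+1/T$, $g(a)\le\min\{1,ae^a/T\}$, and $g(R_1)=1-1/T$. Consequently,

$$
F(R_1)\le2,\qquad F(\Delta)\ge(1-1/T)(\Gamma-\ln2).
$$

Apply (3) to $F(r(s))$, for which $y=z\,g(r)\in[-1,1]$. The drift is at most

$$
2y(i_t-y)+\frac2T\le\frac{\theta i_t^2+\mu}{\chi}+\frac2T .
$$

Here we used $2\chi yi\le\theta i^2+\chi^2y^2/\theta$ and $\chi^2/\theta-2\chi=\mu$. Thus, with $J_t=\theta E_t+\mu t$, the process $F(r_t)-J_t/\chi-2t/T$ is a supermartingale on $[0,T]$.

Take an $(E,T)$ scheme with failure probability at most $e^{-L}$. Fix $\epsilon\in(0,1/4)$ and a critical price with $R\in[R_0,R_1]$. Put

$$
A=\max\{0,\ \theta E+\mu T-(1-2\epsilon)\chi\Gamma\},\qquad\sigma=T\wedge\inf\{t:J_t\ge A\}.
$$

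Then $J_\sigma\le A$ and $J_T-J_\sigma\le(1-2\epsilon)\chi\Gamma$. On the event in (12), optional stopping bounds the conditional probability of reaching the equator by time $T$ by

$$
\frac{4+(1-2\epsilon)\Gamma}{F(\Delta)},
$$

which is eventually at most $1-\epsilon$. Combining this with (12) gives

$$
e^{-L}\ge\frac{\epsilon\,e^{-A}}{11(1+\lambda(R_0))}.
$$

Hence $A\ge L-O_\epsilon(1)>0$. Rearranging,

$$
E\ge G(R)-2\epsilon\,\frac\chi\theta\,\Gamma-O_\epsilon(1),
$$

uniformly for $R\in[R_0,R_1]$. The ratio $\chi/\theta$ is bounded there, and $\Gamma\le\mathcal E/2$. Letting $\epsilon\to0$ proves $\mathsf E^*\ge(1-o(1))\mathcal E$.

By passing to subsequences, it suffices to prove achievability in the following two cases.

### 2) Achievability when $T/(L+\Gamma)\to\infty$

Let $\rho=\ln(T/(L+\Gamma))$ and fix a small $\epsilon>0$. Since $\lambda((1+\epsilon)\rho)\,T=o(L+\Gamma)$, evaluating $G$ at $(1+\epsilon)\rho$ and letting $\epsilon\to0$ gives

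$$
\mathcal E\ge(1-o(1))\,(2\Gamma+2L/\rho). \tag{13}
$$

We now attain the right side with a single price $\mathbf q=(R/2,\mu)$, where

$$
R=(1-3\epsilon)\rho,\qquad s_1=(1+\epsilon)R,\qquad\mu=2\epsilon\,e^{-(1+\epsilon)s_1}.
$$

This price is subcritical by Lemma 6(a). We bound $x_{\mathbf q}$ by two supersolutions.

On $[0,s_1]$, take $\bar x=\frac{\mu}{2(1+\epsilon)}\left(e^{(1+\epsilon)s}-1\right)$. It satisfies $\bar x\le\epsilon s$ and $\bar x'=\mu/2+(1+\epsilon)\bar x$, so it is a supersolution.

On $[s_1,\infty)$, take $\bar x=(1+\epsilon)Rs/(s-R)$. It exceeds $\epsilon s_1$ at $s_1$ and is always at least $R$. The right side of (5) equals $\mu/2-\epsilon\bar x$, while $\bar x'\ge-\bar x/(\epsilon R)$. Thus it is a supersolution for large $R$.

Using $1/r\le1/s+1/D$ and integrating, we obtain

$$
V_{\mathbf q}(s_*)\le(1+\epsilon)R\left[\ln(\Delta/\rho)+O_\epsilon(1)\right].
$$

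Since $\ln T=\rho+\ln(L+\Gamma)$,

$$
\ln(\Delta/\rho)\le\Gamma+\frac{\ln(L+\Gamma)}{\rho}=\Gamma+o(\Gamma+L/\rho).
$$

Moreover, $\tilde\theta\sim R/2$ because $\rho=o(\Delta)$. Hence the budget $E=(L+V_{\mathbf q}(s_*))/\tilde\theta$ satisfies

$$
E\le(1+O(\epsilon)+o(1))\,(2\Gamma+2L/\rho).
$$

We also have $\mu T\ge2\epsilon e^{\epsilon\rho}(L+\Gamma)$, which eventually exceeds $\tilde\theta E=O(L+\rho\Gamma)$.

Apply $j_{\mathbf q}$ until the cell is written, the budget is spent, or time $T$ is reached. If the write fails, the exponent in Lemma 11 is at least $\tilde\theta E-V_{\mathbf q}(s_*)=L$ at that moment. The failure probability is therefore at most $e^{-L}$. Together with (13) and the converse, this proves both claims of the theorem in this case.

### 3) Achievability when $T/(L+\Gamma)$ is bounded

We may assume that $(\mathcal E,L,\Gamma)/T\to(\alpha,\ell,\gamma)$ with $\ell+\gamma>0$. By (1), every critical price satisfies

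$$
\theta\alpha+\mu-\gamma\chi\ge\ell . \tag{14}
$$

We have $\alpha\ge2\gamma$. If $\ell>0$, a critical price with $\mu<\ell$ shows that $\alpha>0$. Thus $\alpha>0$ in all cases, and it suffices to write with budget $(\alpha+\epsilon)T$ for each $\epsilon>0$.

*Choice of prices.* For $0<\delta<\min\{1,\epsilon\}/2$, define the convex homogeneous function

$$
\psi(\mathbf q)=\theta(\alpha+\epsilon)+\mu(1-\delta)-(\gamma+\delta)\chi(\mathbf q).
$$

We claim that $\psi>\ell+\delta$ at every critical price if $\delta$ is small. As $R\to0$, we have $\mu\to\infty$ while $\chi$ stays bounded. So the claim holds below some $R_2>0$ that does not depend on $\delta$. For $R\ge R_2$, (14) gives

$$
\psi-\ell-\delta\ge\epsilon\theta-\delta(1+\mu+\chi),
$$

and $(1+\mu+\chi)/\theta$ is bounded. This proves the claim.

Every ray from the origin in the open quadrant contains a critical price. Also, $\psi(1,0)>0$ and $\psi(0,1)>0$. Hence $\psi>0$ away from the origin, and

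$$
\mathcal P=\{\mathbf q\ge\mathbf 0:\ \psi(\mathbf q)\le\ell+\delta\}
$$

is compact and convex. Its points are subcritical, since otherwise a segment from $\mathbf 0$ inside $\mathcal P$ would contain a critical price.

*First phase.* Run Algorithm 1 with $S=\min\{T^3,s_*\}$, $N=(\alpha+\epsilon+1)T$, and $K=\lceil\sqrt T\,\rceil$. The error term in (10) is $o(T)$. With probability at least $1-e^{-L-1}$, we thus have $\mathbf q\cdot\mathbf c\le(\ell+\delta)T$ on $\mathcal P$. By homogeneity, $\mathbf q\cdot\mathbf c\le T\psi(\mathbf q)$ for all $\mathbf q\ge\mathbf 0$.

On this event, put $\Lambda=(\gamma+\delta)T$. The remaining resources $(E',T')=T(\alpha+\epsilon,1-\delta)-\mathbf c$ satisfy

$$
\theta E'+\mu T'\ge\Lambda\,\chi(\theta,\mu)\qquad\text{for all }\theta,\mu\ge0 . \tag{15}
$$

Taking $\theta=1$ with $\mu=0$ and with $\mu\to\infty$ shows that $E',T'>0$. Hence $\|\mathbf c\|_1<N$, and the level $S$ has been reached. If $S=s_*$, the write is complete.

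*Second phase.* If $S=T^3$, let $t'=\min\{T',\Lambda/2\}$ and $I=1+\Lambda/(2t')\ge2$. Use (15) with $(\theta,\mu)=(1,I(I-2))$, for which $\chi=I$ and $\mu T'=\mu t'$. This gives

$$
E'\ge\Lambda I-I(I-2)t'=I^2t' .
$$

We can therefore apply the constant current $I$ for time $t'$.

Let $Y=\ln(s/(4\Delta-s))$. Then $rY'=1$, and (3) gives

$$
dY=2(I-z)\,dt+2r^{-1/2}\,dW .
$$

Over time $t'$, the drift contributes at least $\Lambda$. The distance from $Y$ to its target is at most $\ln\Delta+O(1)=\gamma T+o(T)$, which is eventually less than $\Lambda-1$.

Stop when the target is reached or when $Y$ has dropped by 1 from its initial value. Until then $S/e\le s\le s_*$, so $1/r=O(T^{-3})$. The stopped martingale part has quadratic variation $O(T^{-2})$. By the exponential martingale inequality, its absolute value reaches 1 with probability at most $2e^{-cT^2}$ for some $c>0$. This is eventually below $e^{-L-1}$, since $L=O(T)$. Outside that event, the target is reached.

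The total failure probability is at most $2e^{-L-1}<e^{-L}$. Cutting off the current when the budget is exhausted completes the proof. ∎

### 4) Proof of Remark 9

The converse used only that a successful write reaches the equator.

For achievability, turn off the current when $z=-\zeta$. For $0<a<1$ and $i=0$, (3) bounds the drift of $e^{ar}$ by

$$
2az^2e^{ar}\left[1-(1-a)r\right]\le2e^{1/(1-a)}.
$$

The probability of returning to the equator by time $T$ is therefore at most

$$
e^{-a\zeta^2\Delta}+2Te^{1/(1-a)-a\Delta}.
$$

For $a$ and $\zeta$ close to 1, this is eventually below $e^{-L-1}$. Apply Theorem 8 with $L+1$ in place of $L$, which changes $\mathcal E$ by $O(1)$. ∎

## Appendix D: Proof of Theorem 13

Use the parameters of Section VI-A with $\kappa'<\kappa_2<\kappa_1$. During round $k$, apply the current $j_{\hat{\mathbf q}_k}(\hat s)$, where $\hat s$ is the latest reading. Before the first reading, take $\hat s=0$.

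The rounds and prices depend only on the energy and time used, which the driver knows. The driver need not detect completion, because the analysis stops when $s_*$ is reached.

Put $\phi(s)=1/(1+s)$. By Lemma 6(c), the finitely many laws $j_{\mathbf q}$ have a common bound $I_{\max}$ and a common modulus of continuity $\omega$ as functions of $\phi$. Both are uniform in $\Delta\ge1$. By (3), the drift and diffusion coefficients of $\phi(s_t)$ are also bounded uniformly in $\Delta$.

Call index $n$ *bad* if its reading violates the accuracy bound, or if $\phi(s_t)$ moves more than $\eta$ from $\phi(s_{nh})$ during $[nh,(n+2)h]$. For small $h$, this has probability at most $2\eta$ given $\mathcal F_{nh}$.

The algorithm lasts at most time $N$. Apply the Azuma–Hoeffding inequality separately to the even and odd indices. It shows that more than $3\eta N/h$ indices are bad with probability at most $2e^{-c\eta^2N/h}$, for an absolute constant $c>0$ and large $N$.

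If $n$ is not bad, then $|\phi(\hat s_n)-\phi(s_t)|\le2\eta$ while that reading is in use. Hence, outside the event above,

$$
M\le N\left[\omega(2\eta)^2+3\eta I_{\max}^2\right]+O(1).
$$

First choose $\eta$ so that $CM\le(\kappa_1-\kappa_2)E/2$ for large $E$. Then choose $h$ so small that also $c\eta^2/h\ge\kappa_2$. The right side of (10) is still eventually below a fixed fraction of $\kappa_1E$, so the argument of Section VI-A applies. The failure probability is at most $3e^{-\kappa_2E}$, which is eventually below $e^{-\kappa'E}$. ∎
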